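# Propagation of Chaos for Mean-Field Langevin Dynamics beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient descent on a two-layer network with $N$ neurons is a particle approximation of mean-field Langevin dynamics (MFLD). Nitanda et al. (2025) bounded the resulting error in the objective by $B/N$, with $B$ independent of the log-Sobolev constant. We replace this term by a spectral quantity that is never larger. For $n$ training examples and temperature $\lambda$, the new term is at most
$$\frac{n\lambda}{N}\log\Big(1+\frac{B}{n\lambda}\Big)+\frac{2Bn}{N^2}.$$
For tanh networks it is $O(N^{-1}(\lambda+N^{-1})^{1-\delta})$ for every $\delta\in(0,1)$, uniformly in $n$. The bound is minimax optimal for all $(n,N,\lambda)$, and for the squared loss its leading constant is exact. The dynamics reaches this level at the earlier rate in time, up to a factor that is subexponential in $1/\lambda$ for wide networks. We show that such a factor cannot be avoided in general. As an application, we improve the dependence on $\lambda$ in the error of model ensembles.

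## 1 Introduction

Averaging $N$ neurons $h(x^i,\cdot)$ gives a two-layer *mean-field neural network* (MFNN). Its output is linear in the empirical distribution of the parameters, so a convex loss becomes a convex functional of that distribution. Adding Gaussian noise to gradient descent and letting $N\to\infty$ leads to *mean-field Langevin dynamics* (Mei et al., 2018). This dynamics minimizes an entropy-regularized objective, and it does so exponentially fast under a *log-Sobolev inequality* (LSI) (Nitanda et al., 2022; Chizat, 2022).

The cost of keeping $N$ finite is the subject of *propagation of chaos* (PoC). Chen et al. (2022) and Suzuki et al. (2023) obtained a time-uniform error of order $1/N$. Their prefactor contains the inverse LSI constant, which is typically $\exp(\Theta(1/\lambda))$. Nitanda (2024) removed this factor at equilibrium. Nitanda et al. (2025, Theorem 1) then proved
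$$\text{objective gap at time }t\ \le\ \frac BN+e^{-2\alpha\lambda t}\,(\text{initial gap}),\tag{1}$$
where $\alpha$ is a one-particle LSI constant.

Other work gives sharp rates for marginals of a few particles (Ren and Wang, 2024; Arnese and Lacker, 2026), LSIs that are uniform in $N$ (Wang, 2024; Chewi et al., 2024; Monmarché, 2026), and cheaper iterations (Chen et al., 2026). To our knowledge, the LSI-free bounds on the objective gap that hold for all $N$ and $\lambda$ remain at the Monte Carlo level, which is the error made by $N$ independent neurons.

Trained neurons, however, compensate for each other's errors. We determine how much this gains and bound the time the dynamics needs to achieve it.

### 1.1 Contributions

Our main tool is a way of sampling dependent particles whose errors cancel, at a small cost in relative entropy (Lemma 1). We apply it to the neurons to bound the equilibrium error. We then apply it to random exchanges between two networks to bound the convergence time.

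- We replace $B/N$ in (1) by a quantity $\varepsilon_N\le B/N$ governed by a log-determinant and an effective dimension (Theorem 1). This holds for all $N$ and $\lambda$, in continuous and discrete time, throughout the network setting of Nitanda et al. (2025). For tanh networks and target accuracy $\epsilon=\lambda$, the sufficient width drops from $O(\epsilon^{-1})$ to $O(\epsilon^{-1/2-\delta})$.
- We prove matching lower bounds for the particle error (Theorem 2).
- Our rate in time is $\alpha e^{-\Lambda}$, with $\Lambda=o(1/\lambda)$ for wide networks. We show that the error cannot in general go below order $1/N$ at the rate $\alpha$ itself (Theorem 3).
- Nitanda et al. (2025) asked whether the term $B/(\lambda N)$ in their model approximation bounds can be improved in $\lambda$. For $N\ge2B/\lambda$ we replace it by a term logarithmic in $1/\lambda$ (Theorem 4).

### 1.2 Notations

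For $\mathbf x=(x^1,\dots,x^N)\in\mathbb R^{dN}$, put $\rho_{\mathbf x}=\frac1N\sum_i\delta_{x^i}$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{FI}(\mu\|\nu)=\int\|\nabla\log\frac{d\mu}{d\nu}\|^2d\mu$, and $\mathrm{Ent}(\mu)=\int\mu\log\mu$. The letters $c,C$ denote positive universal constants. For any event $E$,
$$\omega(E)\log\frac1{P(E)}\le \mathrm{KL}(\omega\|P)+\log2.\tag{2}$$

For a positive trace-class operator $T$ and $s>0$, the *effective dimension* and the *information gain* are
$$\mathcal N_s(T)=\operatorname{tr}[T(T+s)^{-1}],\qquad \gamma_s(T)=\log\det(I+T/s)=\int_0^1\mathcal N_s(uT)\frac{du}u .$$
Both increase with $T$ and decrease with $s$. The map $\mathcal N_s$ is concave, and $\mathcal N_s(T)\le\gamma_s(T)\le\operatorname{tr}T/s$.

## 2 Preliminaries

This section fixes the problem and states the earlier results we use. Appendix B describes the origins of our techniques.

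### 2.1 Problem setting

Let $F_0:\mathcal P_2(\mathbb R^d)\to\mathbb R$ have a first variation, and define its Bregman divergence by
$$B_{F_0}(\mu,\mu')=F_0(\mu)-F_0(\mu')-\int\frac{\delta F_0(\mu')}{\delta\mu}\,d(\mu-\mu').$$
We assume linear convexity, that is, $B_{F_0}\ge0$. Given $\lambda,\lambda'>0$, put
$$F(\mu)=F_0(\mu)+\lambda'\mathbb E_\mu\|X\|^2,\qquad \mathcal L(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu).$$
As usual, we assume that $\mathcal L$ has a minimizer $\mu_*$. Under the following condition it is unique and satisfies $\mu_*\propto\exp(-\frac1\lambda\frac{\delta F(\mu_*)}{\delta\mu})$.

**Assumption 1.** The map $(\mu,x)\mapsto\nabla\frac{\delta F_0(\mu)}{\delta\mu}(x)$ is bounded by $C_1$ and is $C_2$-Lipschitz for the distance $W_2(\mu,\mu')+\|x-x'\|$.

### 2.2 Finite-particle dynamics and known propagation of chaos

Let $U(\mathbf x)=NF(\rho_{\mathbf x})$. Finite-particle MFLD and noisy gradient descent are
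$$d\mathbf X_t=-\nabla U(\mathbf X_t)dt+\sqrt{2\lambda}\,d\mathbf W_t,\qquad \mathbf X_{k+1}=\mathbf X_k-\eta\nabla U(\mathbf X_k)+\sqrt{2\lambda\eta}\,\boldsymbol\xi_k,$$
with independent standard Gaussian $\boldsymbol\xi_k$. Denote their laws by $\mu^{(N)}_t$ and $\mu^{(N)}_k$, and the Gibbs distribution by $\nu\propto e^{-U/\lambda}$. The objective gap of $\mu\in\mathcal P_2(\mathbb R^{dN})$ is
$$\Delta(\mu)=\frac1N\big(\mathbb E_\mu U+\lambda\,\mathrm{Ent}(\mu)\big)-\mathcal L(\mu_*),$$
and $\Delta_0=\Delta(\mu_0^{(N)})$.

**Assumption 2** (Uniform directional LSI). Each conditional law $\nu_i$ of one particle given the others satisfies $\mathrm{KL}(\cdot\|\nu_i)\le\frac1{2\alpha}\mathrm{FI}(\cdot\|\nu_i)$.

We take three facts from Nitanda (2024) and Nitanda et al. (2025, Lemmas 1 and 2 and the proof of Theorem 1). First,
$$\Delta(\mu)=\frac\lambda N\mathrm{KL}(\mu\|\mu_*^{\otimes N})+\mathbb E_\mu B_{F_0}(\rho_{\mathbf X},\mu_*)=\Delta(\nu)+\frac\lambda N\mathrm{KL}(\mu\|\nu).\tag{3}$$

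Second, suppose that Assumption 2 holds and that $B_{F_0}(\rho_{\mathbf x},\rho_{\mathbf y})\le B/N^2$ whenever $\mathbf x,\mathbf y$ differ in one particle. Then the *defective LSI* holds:
$$\Delta(\mu)\le\frac BN+\frac{\lambda}{2\alpha N}\mathrm{FI}(\mu\|\nu).\tag{4}$$

Third, under Assumption 1 the diffusion satisfies $\frac d{dt}\Delta=-\frac{\lambda^2}N\mathrm{FI}(\cdot\|\nu)$. If $\eta\lambda'<1/2$, the frozen-drift interpolation of the discrete scheme satisfies
$$\frac d{dt}\Delta\le-\frac{\lambda^2}{2N}\mathrm{FI}(\cdot\|\nu)+\delta_\eta,\tag{5}$$
where
$$\delta_\eta=8\eta(C_2^2+\lambda'^2)(\eta C_1^2+\lambda d)+32\eta^2\lambda'^2(C_2^2+\lambda'^2)\Big(\tfrac{\mathbb E\|\mathbf X_0\|^2}N+\tfrac{C_1^2}{4\lambda'^2}+\tfrac{\lambda d}{\lambda'}\Big).$$

## 3 Main Result I: Spectral Propagation of Chaos

The constant $B$ measures the size of the nonlinearity of $F_0$. The next assumption also records the directions in which it acts.

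**Assumption 3.** There are a separable Hilbert space $\mathcal H$ and a measurable $\phi:\mathbb R^d\to\mathcal H$ such that, for all $x,x',\mu,\mu'$,
$$\|\phi(x)-\phi(x')\|^2\le2B,\qquad 0\le B_{F_0}(\mu,\mu')\le\tfrac12\Big\|\int\phi\,d(\mu-\mu')\Big\|^2 .$$

This implies the one-particle condition in (4) with the same $B$. It is stronger for abstract functionals, but it adds no condition for networks.

**Example 1** (Training MFNN). Let $F_0(\mu)=\frac1n\sum_{j=1}^n\ell(\mathbb E_\mu h(X,z_j),y_j)$, where $|h|\le R$ and $\ell(\cdot,y)$ is convex and $L$-smooth. This is the setting of Nitanda et al. (2025, Example 1). Smoothness of $\ell$ gives Assumption 3 with
$$\mathcal H=\mathbb R^n,\qquad \phi(x)=\sqrt{L/n}\,\big(h(x,z_j)\big)_{j\le n},\qquad B=2LR^2.$$
The Holley–Stroock argument gives Assumption 2 with $\alpha=\frac{2\lambda'}\lambda e^{-O(1/\lambda)}$.

**Definition 1.** Put $\tau=\lambda+2B/N$ and $\Sigma_\mu=\mathrm{Cov}_\mu(\phi)$. Define
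$$\varepsilon_N(\mu)=\Big(1+\frac{2B}{N\tau}\Big)\Big[\frac{\lambda}{2N}\gamma_\tau(\Sigma_\mu)+\frac B{N^2}\mathcal N_\tau(\Sigma_\mu)\Big],$$
and write $\varepsilon_N=\varepsilon_N(\mu_*)$ and $\bar\varepsilon_N=\sup_\mu\varepsilon_N(\mu)$.

The first factor lies in $[1,2]$, and $\operatorname{tr}\Sigma_\mu\le B$. Hence
$$\frac{\tau}{2N}\mathcal N_\tau(\Sigma_\mu)\le\varepsilon_N(\mu)\le\frac\tau N\gamma_\tau(\Sigma_\mu)\le\frac BN.\tag{6}$$

The following lemma drives the whole analysis. It is proved in Appendix A.1.

**Lemma 1** (Balanced sampling). *Let $\pi^1,\dots,\pi^m$ be probability measures on a standard Borel space. Let $\phi^1,\dots,\phi^m$ be measurable $\mathcal H$-valued maps with $\|\phi^i(x)-\phi^i(x')\|^2\le D$. Put*
$$T=\sum_i\mathrm{Cov}_{\pi^i}(\phi^i),\qquad S=\sum_i\big(\phi^i(X^i)-\mathbb E_{\pi^i}\phi^i\big).$$
*For every $K\ge D$ there is a law $\omega$ of $(X^1,\dots,X^m)$, with marginals $\pi^i$, such that*
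$$\mathbb E_\omega\|S\|^2\le(K+D)\,\mathcal N_K(T),\tag{7}$$
$$2K\,\mathrm{KL}\big(\omega\,\|\otimes_i\pi^i\big)+\mathbb E_\omega\|S\|^2\le(K+D)\,\gamma_K(T).\tag{8}$$

Independent sampling gives $\mathbb E\|S\|^2=\operatorname{tr}T$. In (7), each direction contributes at most $K+D$, however large its variance. By (8), the entropy spent on that direction is only logarithmic in the variance.

**Proposition 1.** *Under Assumptions 1 and 3, $\Delta(\nu)\le\varepsilon_N$.*

*Proof.* Apply Lemma 1 with $m=N$, $\pi^i=\mu_*$, $\phi^i=\phi$, $D=2B$ and $K=N\tau$. By (3) and Assumption 3,
$$\Delta(\nu)\le\Delta(\omega)\le\frac\lambda N\mathrm{KL}(\omega\|\mu_*^{\otimes N})+\frac{\mathbb E_\omega\|S\|^2}{2N^2}.$$
Since $K=N\lambda+2B$, the right side equals
$$\frac{\lambda}{2NK}\Big(2K\,\mathrm{KL}(\omega\|\mu_*^{\otimes N})+\mathbb E_\omega\|S\|^2\Big)+\frac{B}{N^2K}\mathbb E_\omega\|S\|^2 .$$
Now use (8) and (7) with $T=N\Sigma_{\mu_*}$. ∎

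The defective LSI (4) says nothing once the gap is below $B/N$, so reaching $\varepsilon_N$ needs a new argument. We show that two networks can swap a constant fraction of their neurons, in many ways, with little increase in energy. Put
$$\Gamma_m=\frac1\lambda\min\Big\{N\bar\varepsilon_N,\ \frac{mB}N\Big\}.$$
Call a subset $A\subset J$ *central* if $|J|/4\le|A|\le3|J|/4$.

**Lemma 2** (Exchange inequality). *Suppose Assumptions 1 and 3 hold. Let $\mathbf x,\mathbf y$ agree outside an index set $J$ of size $m\ge2$. For $A\subset J$, let $\mathbf z_A$ equal $\mathbf x$ on $A$ and $\mathbf y$ elsewhere, and let $\mathbf z'_A$ equal $\mathbf y$ on $A$ and $\mathbf x$ elsewhere. Then*
$$2^{-m}\sum_{A\text{ central}}\min\Big\{1,\frac{\nu(\mathbf z_A)\nu(\mathbf z_A')}{\nu(\mathbf x)\nu(\mathbf y)}\Big\}\ge e^{-C(1+\Gamma_m)}.$$

Applying this on a geometric sequence of scales removes the defect from (4). Both steps are proved in Appendix A.2.

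**Lemma 3** (LSI for every width). *Under Assumptions 1–3, $\nu$ satisfies the LSI with constant $\alpha_N=\alpha e^{-\Lambda}$, where*
$$\Lambda=C\log\Big(2+\frac B\lambda\Big)+\frac C\lambda\min\Big\{B,\ N\bar\varepsilon_N\log\Big(2+\frac B\tau\Big)\Big\}.$$

**Theorem 1** (Spectral PoC for MFLD). *Suppose Assumptions 1–3 hold. For every $N\ge1$ and $\lambda>0$:*

1. *The continuous-time dynamics satisfies*
$$\Delta(\mu_t^{(N)})\le\varepsilon_N+e^{-2\alpha_N\lambda t}\Delta_0 .$$
2. *The discrete-time dynamics with $\eta\lambda'<1/2$ satisfies*
$$\Delta(\mu_k^{(N)})\le\varepsilon_N+\frac{\delta_\eta}{\alpha_N\lambda}+e^{-\alpha_N\lambda\eta k}\Delta_0 .$$

*Proof.* Let $E=\Delta-\Delta(\nu)$. By (3) and Lemma 3, $E\le\frac{\lambda}{2\alpha_NN}\mathrm{FI}(\cdot\|\nu)$. Thus $E'\le-2\alpha_N\lambda E$ along the diffusion. Along the interpolated scheme, (5) gives $E'\le-\alpha_N\lambda E+\delta_\eta$. Integrate these inequalities and use $0\le\Delta(\nu)\le\varepsilon_N$. ∎

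The next statement makes the bound explicit. Its proof is in Appendix A.3.

**Corollary 1.**

1. *In all cases, $\varepsilon_N\le B/N$ and $\Lambda\le C(1+B/\lambda)$.*
2. *If $\dim\mathcal H=n$, as in Example 1, then*
$$\bar\varepsilon_N\le\frac{n\lambda}N\log\Big(1+\frac B{n\tau}\Big)+\frac{2Bn}{N^2}.$$
3. *In Example 1, take $h((a,w,b),z)=R\tanh(a)\tanh(w^\top z+b)$, inputs in $[-1,1]^{d-2}$, and $\lambda\le1$. For every $\delta\in(0,1)$,*
$$\varepsilon_N\le M_\delta\,\tau^{1-\delta}/N,$$
*where $M_\delta$ depends only on $\delta,d,L,R,C_1,\lambda'$.*

*Moreover, $\lambda\Lambda\to0$ as $\lambda\to0$ and $N\to\infty$ at any relative speed. This holds for fixed $n$ in case 2, and uniformly in $n$ in case 3.*

In particular, $\alpha_N$ always has the form $\frac{\lambda'}\lambda e^{-O(1/\lambda)}$ in Example 1 as $\lambda\to0$. For wide networks it has the same leading exponent as $\alpha$. By comparison, the LSI of Chewi et al. (2024) has an exponent of order $\lambda^{-2}$, and that of Wang (2024) requires $N$ to exceed a power of the inverse one-particle LSI constant.

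The bound (1) remains valid under our assumptions, so the smaller of the two bounds can be used at each time. Together they describe a descent to $B/N$ followed by a slower descent to $\varepsilon_N$.

## 4 Main Result II: Optimality and Model Ensemble

We first examine the sharpness of Theorem 1 and then turn to predictions. The lower bounds are proved in Appendix A.4.

### 4.1 Lower bounds

By (3), no law on $N$ particles has a gap smaller than $\Delta(\nu)$. The following result therefore applies to every training algorithm.

**Theorem 2** (Optimality of the particle error). *Consider Example 1 with $\ell(a,y)=\frac L2(a-y)^2$.*

1. *For every such problem satisfying Assumption 1,*
$$\lim_{N\to\infty}N\Delta(\nu)=\lim_{N\to\infty}N\varepsilon_N=\tfrac\lambda2\gamma_\lambda(\Sigma_{\mu_*}).$$
2. *For all $n,N\ge1$ and $\lambda,\lambda',L,R>0$, there is such a problem satisfying Assumptions 1–3 for which*
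$$\Delta(\nu)\ge c\min\Big\{\frac BN,\ \frac{n\lambda}N\log\Big(1+\frac B{n\lambda}\Big)+\frac{Bn}{N^2}\Big\}.$$

Part 2 matches Corollary 1 up to a universal constant. Taking $n\ge N$ shows that $B/N$ cannot be improved in order using $B$, $N$ and $\lambda$ alone.

**Theorem 3** (A slowdown is necessary). *There are universal $c,B,\lambda'>0$ with the following property. For every even $N$ there are a functional $F_0$ and an initial law, both independent of $\lambda$, such that:*

- *Assumptions 1–3 hold with $d=\dim\mathcal H=1$ and $\alpha=1/(2N\lambda)$;*
- *$\Delta_0$ stays bounded as $\lambda\to0$;*
- *for all sufficiently small $\lambda$, $\Delta(\mu_t^{(N)})\ge c/N$ whenever $t\le e^{c/(N\lambda)}$.*

In this example $\limsup_{\lambda\to0}\varepsilon_N\le2B/N^2$. For large $N$, any exponent $\Lambda$ for which Theorem 1 holds must therefore satisfy $\liminf_{\lambda\to0}\lambda\Lambda\ge c/N$. Ours satisfies $\limsup_{\lambda\to0}\lambda\Lambda\le C\log(2+N)/N$. It is thus optimal in this regime up to a factor $\log N$.

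### 4.2 Model approximation error

**Theorem 4.** *In Example 1, under Assumption 1, let $\mathbf X_1,\dots,\mathbf X_M$ be independent networks with law $\mu$. For every input $z$,*
$$\mathbb E\Big(\frac1{MN}\sum_{j,i}h(X_j^i,z)-\mathbb E_{\mu_*}h(X,z)\Big)^2\le\frac{2R^2}{MN}+\frac{4R^2}\lambda\Delta(\mu).$$
*If $N\ge2B/\lambda$ and $\mu=\mu_t^{(N)}$, the right side is at most*
$$\frac{2R^2}{MN}+\frac{8R^2\gamma_\lambda(\Sigma_{\mu_*})}N+\frac{4R^2}\lambda e^{-2\alpha_N\lambda t}\Delta_0.$$

*Proof.* Let $Z$ be the difference inside the square. Under $\mu_*^{\otimes MN}$, Hoeffding's lemma shows that $Z$ is sub-Gaussian with variance proxy $s^2=R^2/(MN)$. Hence $\mathbb Ee^{Z^2/(4s^2)}\le\sqrt2$ under that law. The Donsker–Varadhan inequality gives
$$\mathbb E_{\mu^{\otimes M}}Z^2\le4s^2\big(M\,\mathrm{KL}(\mu\|\mu_*^{\otimes N})+\tfrac12\log2\big),$$
and (3) yields the first claim. The second follows from Theorem 1, (6) and $\lambda\le\tau\le2\lambda$. ∎

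The long-time bound of Nitanda et al. (2025, Theorem 3) is $\frac{4R^2}{MN}+\frac{8R^2}M\sqrt{\frac B{\lambda N}}+\frac{2R^2B}{\lambda N}$. Our bound has no square-root term, and $B/\lambda$ is replaced by $4\gamma_\lambda(\Sigma_{\mu_*})\le4n\log(1+\frac B{n\lambda})$.

## Conclusion and Discussion

We determined the worst-case finite-width error of MFLD for all sample sizes, widths and temperatures. For wide networks, the dynamics attains this error without changing the leading exponent of its convergence time.

Three limitations remain. The gain over $B/N$ requires few samples or a decaying spectrum, and the constants for tanh networks depend on the input dimension. The factor $e^{\Lambda}$ also enters the time-discretization term. Finally, we proved this factor necessary only as $\lambda\to0$ with $N$ fixed, and we do not claim it is sharp when $N\gg B/\lambda$.

## Appendix A: Proofs

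### A.1 Balanced sampling (Section 3)

*Proof of Lemma 1.* Put $\theta=D/K\le1$. We draw the coordinates in random order. After each draw, we tilt the laws of the remaining coordinates against the error just made.

**Construction.** The steps are indexed by $j=m,m-1,\dots,1$. Before step $j$ we have a set $I_j$ of $j$ undrawn indices and measures $q_j^1,\dots,q_j^m$, with $q_j^l=\delta_{X^l}$ for $l\notin I_j$. Initially $I_m=\{1,\dots,m\}$ and $q_m^l=\pi^l$. Let $\mathcal F_j$ be the history before step $j$, and put
$$\psi_j^l=\phi^l-\mathbb E_{q_j^l}\phi^l,\qquad \Sigma_j^l=\mathrm{Cov}_{q_j^l}(\phi^l),\qquad T_j=\sum_{l\in I_j}\Sigma_j^l,\qquad G_j=(T_j+K)^{-1}.$$
We have $\|\psi_j^l\|^2\le D$. Also $\|\Sigma_j^l\|_{\rm op}\le D/4$, because a real variable with range of length $\sqrt D$ has variance at most $D/4$.

Choose $i=i_j$ uniformly in $I_j$, draw $X^i\sim q_j^i$, and set $v=\psi_j^i(X^i)$. For $l\in I_{j-1}=I_j\setminus\{i\}$, define
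$$dq_{j-1}^l=\big(1-\langle\psi_j^l,G_jv\rangle\big)\,dq_j^l.$$
The inner product has $q_j^l$-mean zero and absolute value at most $\theta$. So $q_{j-1}^l$ is a probability measure. Let $\omega$ be the law of the final output.

Since $\mathbb E[v\mid\mathcal F_j,i]=0$, we have $\mathbb E[q_{j-1}^l\mid\mathcal F_j,i]=q_j^l$ for every $l$. Thus $\omega$ has marginals $\pi^l$. The law of total covariance gives $\mathbb E[\Sigma_{j-1}^l\mid\mathcal F_j,i]\preceq\Sigma_j^l$. Averaging over $i$,
$$\mathbb E[T_{j-1}\mid\mathcal F_j]\preceq(1-1/j)T_j,\qquad \mathbb E[v\otimes v\mid\mathcal F_j]=T_j/j.\tag{9}$$

**Variance.** The martingale $\sum_l\mathbb E_{q_j^l}\phi^l$ has total increment $S$. Its increment at step $j$ is
$$v-(T_j-\Sigma_j^i)G_jv=(K+\Sigma_j^i)G_jv.$$
Since $(1+\theta/4)^2\le1+\theta$, orthogonality of the increments and (9) give
$$\mathbb E\|S\|^2\le(1+\theta)K^2\sum_{j=1}^m\frac1j\,\mathbb E\operatorname{tr}(T_jG_j^2).\tag{10}$$
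By monotonicity and concavity of $\mathcal N_K$,
$$\mathcal N_K(T_j)-\mathbb E[\mathcal N_K(T_{j-1})\mid\mathcal F_j]\ge\mathcal N_K(T_j)-\mathcal N_K\big((1-\tfrac1j)T_j\big)\ge\frac Kj\operatorname{tr}(T_jG_j^2).$$
The last step applies $g(t)-g(t-t/j)\ge g'(t)t/j$ to each eigenvalue, with $g(t)=t/(t+K)$. Inserting this into (10) and telescoping proves (7).

**Entropy.** Compare our procedure with the one that chooses $i_j$ uniformly and draws from $\pi^{i_j}$. The latter outputs $\otimes_i\pi^i$. The chain rule and data processing give
$$\mathrm{KL}(\omega\|\otimes_i\pi^i)\le\sum_j\mathbb E\,\mathrm{KL}(q_j^{i_j}\|\pi^{i_j}).$$
Let $H_j=\sum_{l\in I_j}\mathrm{KL}(q_j^l\|\pi^l)$, which is finite because $q_j^l\le2^m\pi^l$. The martingale property gives
$$\mathbb EH_{j-1}=\mathbb EH_j-\mathbb E\,\mathrm{KL}(q_j^{i_j}\|\pi^{i_j})+\mathbb E\sum_{l\in I_{j-1}}\mathrm{KL}(q_{j-1}^l\|q_j^l).$$
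As $H_m=H_0=0$, summation yields
$$\mathrm{KL}(\omega\|\otimes_i\pi^i)\le\sum_j\mathbb E\sum_{l\in I_{j-1}}\mathrm{KL}(q_{j-1}^l\|q_j^l).$$

For $|u|\le1$ we have $(1+u)\log(1+u)\le u+\frac12(1+|u|)u^2$. The inner sum is therefore at most $\frac{1+\theta}2\langle G_jv,T_jG_jv\rangle$. By (9),
$$2K\,\mathrm{KL}(\omega\|\otimes_i\pi^i)\le(1+\theta)K\sum_j\frac1j\,\mathbb E\operatorname{tr}(T_j^2G_j^2).$$
Add (10) and use $T_j^2G_j^2+KT_jG_j^2=T_jG_j$. The left side of (8) is then at most $(K+D)\sum_j\frac1j\mathbb E\,\mathcal N_K(T_j)$.

By (9), $\mathbb ET_j\preceq\frac jmT$. Since $u\mapsto\mathcal N_K(uT)/u$ is nonincreasing,
$$\sum_{j=1}^m\frac1j\mathbb E\,\mathcal N_K(T_j)\le\sum_{j=1}^m\frac1j\mathcal N_K\big(\tfrac jmT\big)\le\int_0^1\mathcal N_K(uT)\frac{du}u=\gamma_K(T).$$
This proves (8). ∎

### A.2 Exchange inequality and LSI (Section 3)

*Proof of Lemma 2.* For $i\in J$ put $v_i=\frac12(\phi(x^i)-\phi(y^i))$, so that $\|v_i\|^2\le B/2$. Let $\sigma_i=1$ on $A$ and $\sigma_i=-1$ on $J\setminus A$, and put $S_A=\sum_{i\in J}\sigma_iv_i$.

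The pairs $(\rho_{\mathbf x},\rho_{\mathbf y})$ and $(\rho_{\mathbf z_A},\rho_{\mathbf z_A'})$ have the same midpoint $\bar\rho$, and $\int\phi\,d(\rho_{\mathbf z_A}-\bar\rho)=S_A/N$. Expanding at $\bar\rho$, the linear terms cancel, and Assumption 3 gives
$$F_0(\rho_{\mathbf z_A})+F_0(\rho_{\mathbf z_A'})-\frac{\|S_A\|^2}{N^2}\le2F_0(\bar\rho)\le F_0(\rho_{\mathbf x})+F_0(\rho_{\mathbf y}).$$
The total regularization is unchanged by the exchange. Hence
$$\frac{\nu(\mathbf z_A)\nu(\mathbf z'_A)}{\nu(\mathbf x)\nu(\mathbf y)}\ge\exp\Big(-\frac{\|S_A\|^2}{N\lambda}\Big).\tag{11}$$

Let $T=\sum_{i\in J}v_i\otimes v_i$ and $K=32N\tau\ge64B$. Then $\operatorname{tr}T\le mB/2$. The law of total covariance gives $T\preceq m\Sigma_\mu\preceq N\Sigma_\mu$ for $\mu=\frac1{2m}\sum_{i\in J}(\delta_{x^i}+\delta_{y^i})$. Using Definition 1 and (6),
$$\gamma_K(T)\le\min\Big\{\gamma_\tau(\Sigma_\mu),\frac{mB}{2K}\Big\}\le\min\Big\{2\Gamma_m,\frac m{128}\Big\},\tag{12}$$
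$$2K\mathcal N_K(T)\le\min\{64N\tau\,\mathcal N_\tau(\Sigma_\mu),\,mB\}\le128N\lambda\Gamma_m.\tag{13}$$

**Case $m<48$.** Here $\|T\|_{\rm op}\le K$, so $\operatorname{tr}T\le2K\mathcal N_K(T)$. By (13), every $A$ satisfies $\|S_A\|^2\le m\operatorname{tr}T\le CN\lambda\Gamma_m$. A single set of size $\lfloor m/2\rfloor$ is central and proves the claim.

**Case $m\ge48$.** Let $P$ be the uniform law on the signs. Apply Lemma 1 with $\phi^i(\sigma)=\sigma v_i$ and $D=2B$. It gives a law $\omega$ with
$$\mathrm{KL}(\omega\|P)\le\gamma_K(T),\qquad \mathbb E_\omega\|S_A\|^2\le2K\mathcal N_K(T).$$
Hoeffding's inequality gives $P(A\text{ not central})\le2e^{-m/8}$. By (2) and (12),
$$\omega(A\text{ not central})\le\frac{m/128+\log2}{m/8-\log2}\le\frac14.$$
Let $E$ be the event that $A$ is central and $\|S_A\|^2\le512N\lambda\Gamma_m$. Markov's inequality and (13) give $\omega(E)\ge1/2$. Using (2) and (12) again, $P(E)\ge\frac14e^{-4\Gamma_m}$. By (11), the left side in the lemma is at least $\frac14e^{-516\Gamma_m}$. ∎

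*Proof of Lemma 3.* Write $\mathbb E_J$ and $\mathrm{Var}_J$ for expectation and variance under $\nu$, conditionally on the particles outside $J$. Let $\kappa_m$ be the least constant such that
$$\mathrm{Var}_Jf\le\kappa_m\sum_{i\in J}\mathbb E_J\mathrm{Var}_{\{i\}}f$$
for all $|J|\le m$, all values of the other particles, and all bounded measurable $f$.

**Step 1: small blocks.** Put $m_0=1+\lfloor N\lambda/(4B)\rfloor$. We show that $\kappa_m\le2$ for $m\le m_0$.

Apply (11) to two indices. It shows that moving one particle changes the conditional log-density of another by a function of oscillation at most $\zeta=2B/(N\lambda)$. The conditional law therefore moves by at most $1-e^{-\zeta}\le\zeta$ in total variation.

Let $|J|=m\le m_0$, so that $(m-1)\zeta\le1/2$, and let $Q=\frac1m\sum_{i\in J}\mathbb E_{\{i\}}$. Run two copies of this Gibbs sampler with the same update indices and maximally coupled updates. Their expected Hamming distance contracts by $1-\frac1{2m}$ per step. For bounded $f$ with $\mathbb E_Jf=0$, this gives
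$$\|Q^kf\|_\infty\le2m\|f\|_\infty\big(1-\tfrac1{2m}\big)^k.$$
The operator $Q$ is self-adjoint and positive. If $\mathbb E_Jf^2=1$, then $\langle f,Qf\rangle^k\le\langle f,Q^kf\rangle$. Letting $k\to\infty$ gives $\langle f,(I-Q)f\rangle\ge\frac1{2m}$, which is the claim.

**Step 2: recursion.** Let $|J|=m\ge2$, and let $p$ be the conditional density of the particles in $J$. Put
$$W_A(\mathbf x,\mathbf y)=\min\{p(\mathbf x)p(\mathbf y),\ p(\mathbf z_A)p(\mathbf z_A')\}.$$
Lemma 2 gives
$$\mathrm{Var}_Jf\le e^{C(1+\Gamma_m)}\,2^{-m}\sum_{A\text{ central}}\frac12\iint\big(f(\mathbf x)-f(\mathbf y)\big)^2W_A .$$

Fix a central $A$, and set $g=f-\mathbb E_{J\setminus A}f$ and $g'=f-\mathbb E_Af$. Since $\mathbf z_A$ agrees with $\mathbf x$ on $A$ and with $\mathbf y$ on $J\setminus A$,
$$f(\mathbf x)-f(\mathbf y)=g(\mathbf x)-g(\mathbf z_A)+g'(\mathbf z_A)-g'(\mathbf y).$$
The square of this sum is at most four times the sum of the squares. For the first and last terms, use $W_A\le p(\mathbf x)p(\mathbf y)$. For the middle terms, use $W_A\le p(\mathbf z_A)p(\mathbf z'_A)$ and the fact that $(\mathbf x,\mathbf y)\mapsto(\mathbf z_A,\mathbf z_A')$ preserves Lebesgue measure. We obtain
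$$\frac12\iint\big(f(\mathbf x)-f(\mathbf y)\big)^2W_A\le4\,\mathbb E_J\big[\mathrm{Var}_{J\setminus A}f+\mathrm{Var}_Af\big].$$
The sets $A$ and $J\setminus A$ partition $J$, and each has size at most $3m/4$. Since $\Gamma_m$ and $\kappa_m$ are nondecreasing,
$$\kappa_m\le4e^{C(1+\Gamma_m)}\kappa_{\lfloor3m/4\rfloor}.$$

Iterate from $m=N$ until the size is at most $m_0$. Because $N/m_0\le6B/\tau$, this takes at most $C\log(2+B/\tau)$ steps. The sizes visited sum to at most $4N$. The two bounds in the definition of $\Gamma_m$ now give
$$\log\kappa_N\le C\log\Big(2+\frac B\tau\Big)+\frac C\lambda\min\Big\{B,\ N\bar\varepsilon_N\log\Big(2+\frac B\tau\Big)\Big\}.\tag{14}$$

**Step 3: removing the defect.** Assumption 2 implies a Poincaré inequality for each one-particle conditional law. Thus, for $f\in C_b^1$,
$$\mathrm{Var}_\nu f\le\frac{\kappa_N}\alpha\mathbb E_\nu\|\nabla f\|^2.$$
Write $\mathrm{ent}(g)=\mathbb E_\nu[g\log(g/\mathbb E_\nu g)]$. Applying (3) and (4) to $\mu\propto f^2\nu$, and using $\Delta(\nu)\ge0$, gives
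$$\mathrm{ent}(f^2)\le\frac2\alpha\mathbb E_\nu\|\nabla f\|^2+\frac B\lambda\mathbb E_\nu f^2.$$
Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\mathrm{ent}(f^2)\le\mathrm{ent}((f-\mathbb E_\nu f)^2)+2\mathrm{Var}_\nu f$. Therefore
$$\mathrm{ent}(f^2)\le\frac2\alpha\Big[1+\Big(1+\frac B{2\lambda}\Big)\kappa_N\Big]\mathbb E_\nu\|\nabla f\|^2 .$$
By (14), the bracket is at most $e^\Lambda$. The usual density argument extends the inequality beyond $C_b^1$. ∎

### A.3 Explicit rates (Section 3)

*Proof of Corollary 1.* Part 1 follows from (6) and the definition of $\Lambda$.

For part 2, use $\mathcal N_\tau\le n$ and the bound $\gamma_\tau\le n\log(1+\frac B{n\tau})$, which follows from Jensen's inequality. In this case
$$\lambda\Lambda\le C\lambda\log(2+B/\lambda)+Cn\tau\log^2(2+B/\tau)\longrightarrow0.$$

For part 3, we may assume $\tau\le1$ by (6). Let $V\subset\mathcal H$ be a subspace of dimension at most $k$. The eigenvalues of $\Sigma_\mu$ beyond the $k$-th sum to at most $\mathbb E_\mu\operatorname{dist}(\phi(X),V)^2$. By (6),
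$$N\varepsilon_N(\mu)\le k\tau\log(1+B/\tau)+\mathbb E_\mu\operatorname{dist}(\phi(X),V)^2 .$$
Suppose the last term can be made $O(k^{-r})$ for every $k$. Choosing $k=\lceil\tau^{-1/(1+r)}\rceil$ then gives
$$N\varepsilon_N(\mu)=O\big(\tau^{r/(1+r)}\log(2+B/\tau)\big).\tag{15}$$

For $\mu=\mu_*$, fix an integer $s\ge1$. Let $V$ consist of the values at the data points of piecewise polynomials of degree less than $s$ on a regular grid. Derivatives of order $s$ of $h(x,\cdot)$ are $O(\|x\|^s)$, so
$$\operatorname{dist}(\phi(x),V)^2=O\big((1+\|x\|)^{2s}k^{-2s/(d-2)}\big).$$
All moments of $\mu_*$ are bounded uniformly in $\lambda\le1$. Indeed, integration by parts and Assumption 1 give
$$2\lambda'\mathbb E\|X\|^{q+2}\le C_1\mathbb E\|X\|^{q+1}+\lambda(d+q)\mathbb E\|X\|^q\qquad(q\ge0).$$
Hence (15) holds for arbitrarily large $r$, which proves part 3.

It remains to bound $\bar\varepsilon_N$ in this case. The class $z\mapsto\tanh(w^\top z+b)$ has pseudo-dimension at most $d-1$. By Haussler (1995), it has an $\epsilon$-net of size $O(\epsilon^{-2(d-1)})$ in every empirical $L^2$ norm. Discretizing the factor $\tanh(a)$ gives an $\epsilon$-net of $\phi(\mathbb R^d)$ of size $O(\epsilon^{-2d})$. Taking $V$ to be its span proves (15) with $r=1/d$, uniformly in $\mu$ and $n$. Thus $\lambda\Lambda\to0$. ∎

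### A.4 Lower bounds (Section 4.1)

*Proof of Theorem 2.* For the squared loss, the upper bound on $B_{F_0}$ in Assumption 3 is an equality. Minimizing the middle expression of (3) over $\mu$ gives
$$\Delta(\nu)=-\frac\lambda N\log\mathbb E_{\mu_*^{\otimes N}}\exp\Big(-\frac{\|S\|^2}{2N\lambda}\Big),\qquad S=\sum_i\big(\phi(X^i)-\mathbb E_{\mu_*}\phi\big).\tag{16}$$
By the central limit theorem, the expectation tends to $\det(I+\Sigma_{\mu_*}/\lambda)^{-1/2}$. Since $\tau\to\lambda$, part 1 follows.

**Construction for part 2.** Let $n'$ be the largest power of two not exceeding $n$, and let $k=\min\{n',N\}$. Take $k$ rows $u_1,\dots,u_k$ of a Hadamard matrix of order $n'$, padded with zeros to length $n$. Choose $p$ so that $Np$ is the largest element of $\frac12+\mathbb Z$ not exceeding $N/(2k)$. Then $\frac1{6k}\le p\le\frac1{2k}$.

Let $d=1$ and $\pi\propto e^{-\lambda'x^2/\lambda}$. Choose disjoint intervals $I_1,\dots,I_k$, each of $\pi$-mass $p$, and set
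$$\big(h(x,z_j)\big)_{j\le n}=R\sum_{l\le k}u_l\mathbf 1_{I_l}(x),\qquad y_j=\mathbb E_\pi h(X,z_j).$$
The law $\pi$ minimizes both $F_0$ and the sum of the regularizers, so $\mu_*=\pi$.

We may work with these step functions. Indeed, approximate each indicator almost everywhere by smooth $[0,1]$-valued functions supported in its interval, and define the labels by the same formula. Then Assumptions 1–3 hold, $\mu_*$ is still $\pi$, and (16) converges by dominated convergence.

Let $N_l$ count the particles in $I_l$, and let $b=LR^2n'/n\in[B/4,B/2]$. Then $\|S\|^2=b\sum_l(N_l-Np)^2$.

**Rounding error.** Each summand is at least $1/4$, so
$$\Delta(\nu)\ge\frac{bk}{8N^2}.\tag{17}$$

**Entropy cost.** Put $\beta=b/(N\lambda)$ and $\beta_1=\min\{\beta,1\}$. The characteristic function of one particle's count vector is $\chi(t)=1-kp+p\sum_le^{\mathrm it_l}$. Since $kp\le1/2$,
$$1-|\chi(t)|^2\ge2(1-kp)p\sum_l(1-\cos t_l)\ge p\sum_l(1-\cos t_l).$$
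For a standard Gaussian vector $\xi$, the Fourier representation of the Gaussian gives
$$\mathbb Ee^{-\frac{\beta_1}2\sum_l(N_l-Np)^2}\le\mathbb E|\chi(\sqrt{\beta_1}\,\xi)|^N\le\Big(\mathbb Ee^{-\frac{Np}2(1-\cos(\sqrt{\beta_1}\xi_1))}\Big)^k.$$

Let $Y=\operatorname{dist}(\xi_1,\frac{2\pi}{\sqrt{\beta_1}}\mathbb Z)$, where $\pi$ here denotes the number. Its density is at most $2(\frac1{\sqrt{2\pi}}+\frac1{2\pi})\le2$, and $1-\cos(\sqrt{\beta_1}\xi_1)\ge\beta_1Y^2/5$. With $s=Np\beta_1/10$, the last expectation is at most
$$\mathbb Ee^{-sY^2}\le\int_0^1e^{-su^2/4}du\le(1+s)^{-c}.$$
By (16),
$$\Delta(\nu)\ge\frac{c\lambda k}N\log\Big(1+\frac{N\beta_1}k\Big).\tag{18}$$

Finally, $\log(1+N\beta/k)\le\log(1+N\beta_1/k)+\beta$. Combining (17) and (18),
$$\Delta(\nu)\ge c\Big[\frac{\lambda k}N\log\Big(1+\frac b{k\lambda}\Big)+\frac{bk}{N^2}\Big].$$
Either $k=N$ or $n/2\le k\le n$, and part 2 follows in both cases. ∎

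*Proof of Theorem 3.* Fix a smooth even function $w$ with
$$w(0)=0,\qquad w(1)=c_1>0,\qquad w'(1)=0<w''(1),\qquad w''\ge-\tfrac12.$$
A small multiple of any compactly supported function with the other properties will do. Choose $r\in(0,\frac12)$ such that $w''>0$ on $[1-r,1+r]$, and put $c_2=\min\{w(1-r),w(1+r)\}-c_1>0$.

Fix $\phi\in C_c^\infty(\mathbb R)$ with $\phi(x)=x$ on $[-3,3]$, and let $2\lambda'=1+\|\phi\|_\infty\|\phi''\|_\infty$. By interpolating second derivatives, choose a smooth $v$ such that
$$v=w/N\ \text{ on }[-2,2],\qquad v''\ge-\tfrac1{2N}\ \text{ everywhere},\qquad v''=2\lambda'\ \text{ outside }[-3,3].$$
Define
$$F_0(\mu)=\frac12\Big(\int\phi\,d\mu\Big)^2+\int\big(v(x)-\lambda'x^2\big)\,d\mu(x).$$
The function $v-\lambda'x^2$ is affine on each side of $[-3,3]$, so Assumption 1 holds. Assumption 3 holds with $B=2\|\phi\|_\infty^2$. Moreover,
$$\partial_i^2U=\frac{\phi'(x^i)^2}N+\phi''(x^i)\int\phi\,d\rho_{\mathbf x}+v''(x^i)\ge\frac1{2N}.$$
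The Bakry–Émery criterion gives Assumption 2 with $\alpha=1/(2N\lambda)$.

Let $\mathbf x_0$ have half its coordinates equal to $1$ and half equal to $-1$. On the cube $\|\mathbf x-\mathbf x_0\|_\infty\le r$,
$$U(\mathbf x)=\frac1{2N}\Big(\sum_ix^i\Big)^2+\frac1N\sum_iw(x^i).$$
This function is strongly convex on the cube. Its minimum is $c_1$, attained at $\mathbf x_0$, and it is at least $c_1+c_2/N$ on the boundary.

Let $\Omega$ be the part of the cube where $U<c_1+c_2/(2N)$, and start from the uniform law on $\Omega$. The initial gap stays bounded because $\mathcal L(\mu_*)\ge-\lambda\log\int e^{-v/\lambda}$ is bounded below as $\lambda\to0$.

The set $\Omega$ is a smooth convex sublevel set whose only critical point is $\mathbf x_0$. By the Freidlin–Wentzell exit theorem (Dembo and Zeitouni, 1998, Theorem 5.7.11), its exit time $t_\Omega$ satisfies $\lambda\log t_\Omega\to c_2/(2N)$ in probability, from every starting point in $\Omega$. Hence
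$$\mu_t^{(N)}(\Omega)\ge1-o(1)\quad\text{uniformly for }t\le e^{c_2/(4N\lambda)}.$$

On the other hand, $U(0)=0$ and $U\ge c_1$ on $\Omega$, so $\lambda\log(1/\nu(\Omega))\ge c_1-o(1)$. For these times, (3) and (2) give
$$\Delta(\mu_t^{(N)})\ge\frac\lambda N\mathrm{KL}(\mu_t^{(N)}\|\nu)\ge\frac{c_1-o(1)}N .$$
Take $c=\min\{c_1/2,c_2/4\}$. ∎

## Appendix B: Additional Background Information

### B.1 Approximation beyond Monte Carlo

Well-chosen points are known to beat independent samples in neural network approximation (Makovoz, 1996), kernel quadrature (Bach, 2017) and kernel thinning (Dwivedi and Mackey, 2024). Correcting each random choice through later ones is the idea behind the Gram–Schmidt walk (Bansal et al., 2018) and the self-balancing walk (Alweiss et al., 2021). For random signs, Harshaw et al. (2024) obtain a ridge-type covariance bound comparable to (7). Our multiplicative update is a linear tilt of the kind studied by Chen and Eldan (2022). The additional feature of Lemma 1 is the simultaneous entropy bound (8), which connects these ideas to a Gibbs distribution.

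The Gaussian determinant in part 1 of Theorem 2 is classical in Laplace asymptotics (Ben Arous and Brunaud, 1990). Proposition 1 gives a nonasymptotic bound with that constant. Log-determinants also appear in the mean-field approximation of Eldan (2020), which bounds partition functions from above, whereas (16) calls for a bound from below.

### B.2 Functional inequalities

Tightening a defective LSI through a Poincaré inequality was used for MFLD by Wang (2024). Step 1 of Lemma 3 is the standard consequence of Dobrushin's condition (Wu, 2006). Step 2 combines the complementary-configuration argument of Jerrum and Sinclair (1989) with a recursion over scales, as in Martinelli (1999). Approximate exchange inequalities were used to study mixing by Anari et al. (2021). Here the exchange inequality comes from linear convexity and Lemma 1, and so it remains effective when $N$ is much smaller than $B/\lambda$.
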